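# Many Ellipsoids Support Vector Machines: a cube-root law for margins with a small UMD constant

Claude

*Autonomous unpublished manuscript*

## Abstract

If each class has a margin of its own shape, the largest margin problem is posed in a non-Euclidean norm. Czarnecki and Tabor showed that for two ellipsoids a single call to the classical SVM, made on transformed data, loses at most a factor $\sqrt2$ of the margin. For general shapes in $\mathbb R^d$ the guarantee degrades to $\sqrt d$, and general purpose methods spend about $\sqrt d$ calls to remove the loss. We study how many calls are necessary.

We assume that the data are separable, the margin body $B$ is centrally symmetric and known, and the solver is exact. The data may be transformed linearly and one class may be translated. Only calls are counted. We attach to $B$ an integer $n_B$ and prove that the number of calls which a deterministic method needs to reach half of the optimal margin lies between $n_B$ and $\beta^2n_B$, up to powers of $\log d$. Here $\beta$ is the UMD constant of the norm. We also prove that $n_B=\tilde O(d^{1/3})$ for every body, and that $\tilde O(d^{1/3}(\beta^2/\varepsilon)^{2/3}+\beta^2/\varepsilon)$ calls give the optimal margin within a factor $1+\varepsilon$. Thus the cube-root bound known from $\ell_1$ and $\ell_\infty$ regression holds for every norm with a polylogarithmic UMD constant.

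**Keywords:** Support Vector Machines, data preprocessing, oracle complexity, UMD spaces, Banach–Mazur distance

## 1. Introduction

Large margin classification requires a choice of the shape of the margin. The classical Support Vector Machine (SVM) uses the Euclidean ball. Later models use an arbitrary norm [3], or a separate ellipsoid for each class, as in the Maxi-Min Margin Machine [2]. Every such change produces a new optimization problem, while the well engineered solvers are written for the Euclidean one.

Czarnecki and Tabor [1] proposed to keep the Euclidean solver as a Black Box and to adapt the data instead. They observed that two margin bodies $B_+$ and $B_-$ act only through their algebraic sum $B=B_++B_-$, up to a shift of the decision boundary. They also proved that a sum of two ellipsoids is within a factor $\sqrt2$ of a single one. Their method, 2eSVM, therefore needs one call to the solver. For general bodies the factor $\sqrt2$ has to be replaced by John's $\sqrt d$ [5].

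In this paper we ask how far the Black Box principle reaches when the solver may be called repeatedly. We consider all methods of the following form:

1. using the earlier answers, choose an ellipsoid and a translation, and transform the data,
2. run the hard margin SVM and return to step 1,
3. after the last call, combine the answers into one hyperplane.

Let $T_B(R)$ be the least number of calls with which a deterministic method of this form achieves at least $1/R$ of the optimal margin on all separable data. Let $\beta$ be the UMD constant of $B$, let $0<\varepsilon\le1$ and $L=\log(2d/\varepsilon)$, and let $C$ denote universal constants. We define a geometric invariant $n_B$ and obtain:

- a two-sided estimate for every symmetric body $B\subset\mathbb R^d$ (Theorems 3 and 4),
$$T_B(2)\ge\frac{n_B}{C\log 2d},\qquad T_B(1+\varepsilon)\le \frac{CL^3\beta^2}{\varepsilon}\,n_B,$$
- the inequality $n_B\le Cd^{1/3}\log^{4/3}2d$ for every such body, attained up to logarithms by the cube (Theorem 1 and Example 1),
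- the bound $T_B(1+\varepsilon)\le CL^5\big(d^{1/3}(\beta^2/\varepsilon)^{2/3}+\beta^2/\varepsilon\big)$ (Theorem 3),
- a bound $\tilde O(k^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1})$, independent of $d$, for margins built from $k$ ellipsoids by a bounded number of levels of sums, intersections and convex hulls (Remark 3).

The constant $\beta$ is polylogarithmic in the size of the description for the usual margin shapes, and it does not grow under sections and projections (Remark 1). In general it is bounded by $\sqrt d$. At fixed accuracy our estimate improves on $\sqrt d$ calls when $\beta$ is polynomially smaller than $d^{1/8}$.

Our method differs from 2eSVM in three respects:

- it applies to arbitrary symmetric margins and reaches any prescribed accuracy,
- its preprocessing is adaptive and includes a translation of one class,
- the work between calls uses only $B$ and the earlier answers, but we do not claim that it takes polynomial time.

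The closest earlier results concern regression by repeated least squares. The exponent $1/3$ first appeared for maximum flow [8], and then for sums of Euclidean norms [9] and for $\ell_1$ and $\ell_\infty$ regression [10, 11]. Related exponents are known for $\ell_p$ [12, 13]. With Lewis weights, $\tilde O(d^{1/3}\varepsilon^{-2/3})$ solves suffice for $\ell_\infty$ regression in $d$ variables [12] (see also [14]) and for a maximum of Euclidean norms [15]. These algorithms run in polynomial time, and each relies on the explicit form of its norm. For a general body the available tools, such as path following with the universal barrier [6, 7], give about $\sqrt d$ steps. We know of no published bound below $\sqrt d$ which requires only a small UMD constant, and of no published lower bound valid for each individual norm.

Martingale inequalities are known to govern online learning in normed spaces [17], and the UMD property was used there in [18]. Our procedure ranks candidates by the depth of a tree, in the spirit of Littlestone [25]. The proofs borrow the decoupling argument of McConnell and Hitczenko [16, 19], the row reweighting of Cohen et al. [20], the sampling estimates of [21, 22], and the resisting oracle of Nemirovski and Yudin [24].

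Section 2 explains the geometry. Section 3 defines $n_B$ and proves the cube-root inequality. Section 4 gives the algorithm and Section 5 counts its calls. Section 6 compares it with all deterministic competitors.

## 2. Geometrical intuition

Suppose that we want to know whether the optimal margin is at most $1$ or at least $1+\varepsilon$. The first case is witnessed by a point $Z\in B$, and the second by a hyperplane with normal $U$ in the polar body $B^\circ$. The question remains open as long as some pair $(Z,U)$ agrees with all the answers.

One call to the SVM removes every pair in which $Z$ lies in a small ellipsoid of our choice and $U$ lies in a small ellipsoid of the polar shape. To survive, the pair has to move by increments $(z,u)$ which are long whichever ellipsoid we choose. After $n$ calls the accumulated increments must still fit into $B\times B^\circ$.

Take for $B$ the cube. Up to logarithms, it contains the sum of $n$ random sign vectors scaled by $n^{-1/2}$. Its polar contains the sum of $n$ coordinate vectors scaled by $n^{-1}$. The product of the Euclidean lengths of the two increments is $\sqrt d/n^{3/2}$, which drops below $1$ at $n=d^{1/3}$.

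For a general body, John's theorem and orthogonality of the increments give only $\sqrt d/n$. We recover the missing factor $\sqrt n$ from the whole $n\times n$ matrix of products $\langle z_s,u_t\rangle$. This works when the increments are independent. In reality they depend on the past, and the UMD constant is the price of removing that dependence.

## 3. Theory

Let $B_+,B_-\subset\mathbb R^d$ be convex bodies symmetric about the origin. We write $\|\cdot\|$ for the norm with unit ball $B=B_++B_-$, and $\|\cdot\|_*$ for the dual norm. For a positive definite matrix $A$ we put $|x|_A^2=x^TAx$. The finite sets $X_+,X_-$ are assumed to be strictly separable, so that the origin lies outside
$$K=\operatorname{conv}X_+-\operatorname{conv}X_-.$$

**Geometrical formulation: arbitrary margins.** Find $w\ne0$ which maximizes
$$r(w)=\inf_{x\in K}\langle w,x\rangle/\|w\|_* .$$

The number $r(w)$ is the supremum of those $r$ for which a hyperplane with normal $w$ separates $X_-+rB_-$ from $X_++rB_+$. The position of this hyperplane is given by the shift in [1, Theorem 1], so only $w$ has to be found. By the separation theorem the optimal value is $r^*=\min_{x\in K}\|x\|$.

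The hard margin SVM finds the shortest vector between the convex hulls of the classes [4]. Running it on $A^{1/2}(X_+-c)$ and $A^{1/2}X_-$ therefore amounts to the following.

**Geometrical formulation: Black Box call.** Given a positive definite $A$ and a vector $c$, return the point $x\in K$ which minimizes $|x-c|_A$.

If the transformed classes are not separable, the answer is $x=c$. A point $x\in K$ is the answer exactly when its *normal* $y=A(x-c)$ satisfies
$$\langle y,p-x\rangle\ge0\quad\text{for all }p\in K.\tag{3.1}$$
A method sees the data only through calls. It has *ratio* $R$ if it always returns $w$ with $r(w)\ge r^*/R$.

The *UMD constant* of $B$ is the least $\beta$ such that
$$\mathbb E\Big\|\sum_t\pm\, m_t\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_tm_t\Big\|^2$$
for all finite martingale difference sequences $(m_t)$ and all choices of signs. It equals $1$ for ellipsoids, is the same for $B$ and $B^\circ$, and does not increase when we pass to subspaces or quotients [16]. Distorting the norm by a factor $\kappa$ changes it by at most that factor. In particular $\beta\le\sqrt d$.

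We now define the invariant. Random vectors $z,u$ are defined on finite probability spaces without null atoms, and $\sigma_1,\sigma_2,\dots$ are independent random signs. For independent copies $z_i$ of $z$ put
$$\ell_n(z)=\Big(\mathbb E\Big\|\sum_{i\le n}\sigma_iz_i\Big\|^2\Big)^{1/2}.$$
Define $\ell_n^*(u)$ in the same way with the dual norm. For a trimming level $0\le\eta<1$ put
$$\tau_A(z)=\min\{\mathbb E[\,|z|_A^2\mathbf 1_G]:\ \mathbb P(G)\ge1-\eta\},$$
$$F_\eta(z,u)=\inf_A\sqrt{\tau_A(z)\,\tau_{A^{-1}}(u)}=\tfrac12\inf_A\big(\tau_A(z)+\tau_{A^{-1}}(u)\big).$$

Regard $M(\omega,\omega')=\langle z(\omega),u(\omega')\rangle$ as an integral operator between the two $L_2$ spaces. Let $\Sigma_z=\mathbb Ezz^T$. The variational formula for the fidelity of two matrices [23] reads
$$F_0(z,u)=\operatorname{tr}(\Sigma_z^{1/2}\Sigma_u\Sigma_z^{1/2})^{1/2}=\|M\|_{\rm tr}.$$
Hence
$$F_\eta(z,u)=\min\{\|\mathbf 1_GM\mathbf 1_{G'}\|_{\rm tr}:\ \mathbb P(G),\mathbb P(G')\ge1-\eta\}.\tag{3.2}$$
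The triangle inequality for the trace norm then gives, for every $A$,
$$F_\eta(z,u)\ge F_0(z,u)-2\sqrt\eta\,\max|z|_A\,\max|u|_{A^{-1}}.\tag{3.3}$$

**Definition.** Fix $\delta=10^{-6}$. The *$n$-sample distortion* of $B$ and its *index* are
$$\Delta(n)=\sup_{z,u\ne0}\frac{F_\delta(z,u)}{\ell_n(z)\,\ell_n^*(u)},\qquad n_B=\min\{n\ge1:\Delta(n)\le1\}.$$

The function $\Delta$ is nonincreasing, and $\Delta(1)\le\sqrt d$ by John's theorem. We first show that it decays at least like $1/n$.

**Proposition 1.** *For all positive integers $m,n$ we have $\Delta(mn)\le C\Delta(n)/m$.*

*Proof.* By monotonicity we may assume $m\ge8/\delta$. Let $z'=\sum_{j\le m}\sigma_jz_j$, so that $\ell_n(z')=\ell_{mn}(z)$. It suffices to prove $\tau_A(z')\ge m\,\tau_A(z)/100$ for every $A$, since the same then holds for $u$.

Let $a$ be the largest number with $\mathbb P(|z|_A\ge a)>\delta$, and let $s=\mathbb E\min(|z|_A,a)^2$. Then $s\ge\tau_A(z)$ and $s\ge\delta a^2$. The sum $\sum_j\min(|z_j|_A,a)^2$ has mean $ms$ and variance at most $ms^2/\delta$. It is therefore at least $ms/2$ with probability at least $1/2$.

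Given the $z_j$, we have $\mathbb E|z'|_A^4\le3(\sum_j|z_j|_A^2)^2$. By the Paley–Zygmund inequality, $|z'|_A^2\ge\frac12\sum_j|z_j|_A^2$ with conditional probability at least $1/12$. Hence $\tau_A(z')\ge(\frac1{24}-\delta)\,ms/4\ge ms/100$. ∎

The next lemma is a regularized form of [20, Theorem 2].

**Lemma 1.** *Let $z$ be a random vector and let $\lambda,a>0$. There is a weight $0\le\phi\le1$ on its probability space such that $S=I+\lambda\,\mathbb E[\phi\,zz^T]$ satisfies, at every atom,*
$$\phi\;z^TS^{-1}z=\min\{a,\ z^TS^{-1}z\}.$$

*Proof.* The weights with $\phi\,z^TS^{-1}z\le a$ everywhere form a nonempty compact set. Take one which maximizes $\mathbb E\phi$. Suppose that at some atom $\phi<1$ and the inequality is strict. A small increase of $\phi$ at that atom increases $S$, so it preserves all the constraints. This contradicts maximality. ∎

We also use Rudelson's inequality [21]. For independent bounded random vectors $v_1,\dots,v_n$ in a Euclidean space,
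$$\mathbb E\Big\|\sum_iv_iv_i^T\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb Ev_iv_i^T\Big\|_{\rm op}+C\log(2n)\,\mathbb E\max_i|v_i|^2.\tag{3.4}$$

We can now prove the main geometric result. It makes no assumption on $\beta$.

**Theorem 1.** *For every symmetric convex body $B\subset\mathbb R^d$, all $z,u$, all $n\ge1$ and $0<\eta<1$,*
$$F_\eta(z,u)\le\frac{C\log^2(2n)}{\sqrt\eta}\cdot\frac{\sqrt{d+n}}{n^{3/2}}\ \ell_n(z)\,\ell_n^*(u).$$
*In particular $n_B\le Cd^{1/3}\log^{4/3}2d$.*

*Proof.* Normalize $\ell_n(z)=\ell_n^*(u)=1$ and put
$$D=(d+n)/\eta,\qquad s=\sqrt{D/n}\ge1,\qquad h=ns.$$

*A test kernel.* Apply Lemma 1 with $a=d/(\lambda\eta)$. Since $\lambda\,\mathbb E[\phi\,z^TS^{-1}z]=\operatorname{tr}(I-S^{-1})\le d$, we have $\mathbb P(\phi<1)\le\eta$. Moreover $\phi\,zz^T\preceq aS$. Letting $\lambda\to\infty$ along a subsequence, we obtain a weight with
$$\mathbb P(\phi<1)\le\eta,\qquad\phi\,zz^T\preceq D\;\mathbb E[\phi\,zz^T].$$
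So every function $f=\sqrt\phi\,\langle z,\xi\rangle$ satisfies $\max f^2\le D\,\mathbb Ef^2$. Any orthonormal system $(f_j)$ of such functions therefore has $\sum_jf_j^2\le D$ pointwise.

Choose $\phi'$ for $u$ in the same way, and take the singular value decomposition $\sqrt\phi\,M\sqrt{\phi'}=\sum_js_j\,f_j\otimes f_j'$ with $s_j>0$. Set
$$H(\omega,\omega')=\sqrt{\phi(\omega)\phi'(\omega')}\ \sum_jf_j(\omega)f_j'(\omega').$$
By (3.2), $\mathbb E[MH]=\sum_js_j\ge F_\eta(z,u)$, where $\omega,\omega'$ are independent. Also $\|H\|_{\rm op}\le1$, and every row and column of $H$ has mean square at most $D$.

Write $H=H_0+H_1$, where $H_1$ keeps the entries of modulus greater than $h$. Every row and column of $|H_1|$ has mean at most $D/h=s$. By Schur's test $\|H_1\|_{\rm op}\le s$, and so $\|H_0\|_{\rm op}\le2s$.

*Large entries.* The measure with density $|H_1|/s$ has marginals dominated by the laws of $\omega$ and $\omega'$. It can therefore be completed to a coupling $\pi$ of these laws. Draw $n$ independent pairs $(z_t,u_t)$ from $\pi$, and let $\sigma_t'=\sigma_t\operatorname{sgn}\langle z_t,u_t\rangle$, with $\operatorname{sgn}0=1$. Given the pairs, the $\sigma_t'$ are again independent random signs. Thus
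$$n\,\mathbb E_\pi|M|=\mathbb E\Big\langle\sum_t\sigma_tz_t,\sum_t\sigma_t'u_t\Big\rangle\le\ell_n(z)\ell_n^*(u)=1,$$
and $\mathbb E[MH_1]\le s/n$.

*Small entries.* Now draw $\omega_1,\dots,\omega_n,\omega_1',\dots,\omega_n'$ independently, and let $\mathbf H=(H_0(\omega_i,\omega_j'))_{i,j}$. We sample first the rows and then the columns, as in [22].

Inequality (3.4), applied to the functions $H_0(\omega_i,\cdot)$, shows that their Gram matrix $\Gamma$ satisfies
$$\mathbb E\|\Gamma\|_{\rm op}\le8ns^2+CD\log2n\le CD\log2n.$$
Given the $\omega_i$, the columns $v_j$ of $\mathbf H$ are independent, with $\mathbb Ev_jv_j^T=\Gamma$. Given $\omega_j'$, the number $|v_j|^2$ is a sum of independent terms in $[0,h^2]$, and its mean is at most $nD=h^2$. Hence $\mathbb E\exp(|v_j|^2/h^2)\le e^{e-1}$, and $\mathbb E\max_j|v_j|^2\le Ch^2\log2n$. A second use of (3.4) gives
$$\mathbb E\|\mathbf H\|_{\rm op}^2\le Ch^2\log^22n.$$

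Let $g$ be a standard Gaussian vector in $\mathbb R^n$. The covariance of $\mathbf Hg$ is at most $\|\mathbf H\|_{\rm op}^2I$. For fixed samples we therefore have
$$\sum_{i,j}\mathbf H_{ij}\langle z_i,u_j\rangle=\mathbb E_g\Big\langle\sum_i(\mathbf Hg)_iz_i,\sum_jg_ju_j\Big\rangle\le\|\mathbf H\|_{\rm op}\,\gamma_z\gamma_u,$$
where $\gamma_z^2=\mathbb E_g\|\sum_ig_iz_i\|^2$ and $\gamma_u^2=\mathbb E_g\|\sum_jg_ju_j\|_*^2$. The variables $\gamma_z,\gamma_u$ are independent. By the contraction principle their second moments are at most $\mathbb E\max_ig_i^2\le C\log2n$. Taking expectations and using the Cauchy–Schwarz inequality,
$$n^2\,\mathbb E[MH_0]\le Ch\log^22n.$$

The two parts together give $F_\eta(z,u)\le C(s/n)\log^22n$, which is the asserted inequality. The bound on $n_B$ follows with $\eta=\delta$. ∎

**Example 1.** The exponents in Theorem 1 cannot be improved. Let $B=[-1,1]^d$, let $z$ be a random sign vector, and let $u$ be a random coordinate vector. Then $F_0(z,u)=\sqrt d$, and (3.3) gives $F_\delta(z,u)\ge\sqrt d/2$. Since $\ell_n(z)\le C\sqrt{n\log2d}$ and $\ell_n^*(u)\le n$,
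$$\Delta(n)\ge\frac{\sqrt d}{Cn^{3/2}\sqrt{\log2d}},\qquad n_B\ge\frac1C\Big(\frac d{\log2d}\Big)^{1/3}.$$

## 4. Many Ellipsoids SVM formulation

In this section $K$ may be any nonempty closed convex set which does not contain the origin. Fix $0<\varepsilon\le1$ and put $\gamma=\varepsilon/3$. The basic subroutine is a test which either finds $w$ with $r(w)>1$ or proves that $r^*<1+\gamma$. Other levels $r$ are tested on $K/r$, and a call on $K/r$ is a rescaled call on $K$.

After answers $x_s$ with normals $y_s$, the remaining witnesses form the convex sets
$$P=\{Z\in B:\langle y_s,Z-x_s\rangle\ge0\ \ \forall s\},\qquad Q=\{U\in B^\circ:\langle U,x_s\rangle\ge1+\gamma\ \ \forall s\}.$$
If $P$ is empty, the halfspaces (3.1) cut out a known polyhedron which contains $K$ and misses $B$. Separating it from $B$ gives $w$ with $r(w)>1$. If $Q$ is empty, then $r^*<1+\gamma$, since otherwise the normalized optimal $w$ would belong to $Q$. So the test has to make $P\times Q$ empty.

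We parametrize calls by the functions
$$q(Z,U)=|Z-\bar Z|_A^2+|U-\bar U|_{A^{-1}}^2 .$$

**Lemma 2.** *After the call with matrix $A$ and vector $c=\bar Z-A^{-1}\bar U$, we have $q\ge2\gamma$ on $P\times Q$.*

*Proof.* Let $x$ be the answer and $y$ its normal. For $(Z,U)\in P\times Q$ we have $\langle U,x-Z\rangle\ge\gamma$ and $\langle y,x-Z\rangle\le0$. Hence
$$4\gamma\le4\langle U-y,x-Z\rangle\le|A^{-1}(U-y)+x-Z|_A^2=|A^{-1}(U-\bar U)-(Z-\bar Z)|_A^2\le2q(Z,U).\qquad∎$$

We say that a point $(Z,U)$ *splits into* a set $\mathcal S\subset\mathbb R^d\times\mathbb R^d$ if there is a random pair $(z,u)$ with mean zero such that $(Z+z,U+u)$ always lies in $\mathcal S$ and $F_{4\delta}(z,u)\ge\gamma/2$.

**Lemma 3.** *Let $\mathcal S$ be bounded. Either some $q$ is smaller than $2\gamma$ on $\mathcal S$, or some point of $\operatorname{conv}\mathcal S$ splits into $\mathcal S$.*

*Proof.* Suppose that the first alternative fails. Then $\varrho=\inf_q\sup_{\mathcal S}q\ge2\gamma$. With $b=A\bar Z$ we have
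$$q=|AZ-b|_{A^{-1}}^2+|U-\bar U|_{A^{-1}}^2,$$
which is jointly convex in $(A,b,\bar U)$. By the minimax theorem, $\varrho=\sup_\mu\inf_q\int q\,d\mu$, where $\mu$ runs over the probability measures on the closure of $\mathcal S$.

The inner infimum is twice the fidelity of the covariance matrices of $Z$ and $U$, and so it depends continuously on $\mu$. Hence there is a finitely supported $\mu$ on $\mathcal S$ whose centered variables satisfy $F_0(z,u)\ge\varrho/3$.

Take $q$ with $q\le2\varrho$ on $\mathcal S$. For its matrix $A$, both $|z|_A^2$ and $|u|_{A^{-1}}^2$ are at most $8\varrho$. By (3.3),
$$F_{4\delta}(z,u)\ge\varrho/3-32\sqrt\delta\,\varrho\ge\varrho/4\ge\gamma/2 .$$
The mean of $\mu$ is the required point. ∎

Let $W_0=B\times B^\circ$, and let $W_{t+1}$ consist of the points which split into $W_t$. These sets lie in $W_0$ and do not depend on the data. Fix a matrix $A_0$ with $|x|_{A_0}\le\|x\|\le\kappa|x|_{A_0}$. By John's theorem we can take $\kappa\le\sqrt d$.

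**Algorithm 1** Many Ellipsoids SVM

```
procedure TEST(r)                        ▷ calls are made on K/r
    P ← B,  Q ← B°
    for t = n−1, ..., 0
        choose q with q < 2γ on (P × Q) ∩ W_t
        make the call of Lemma 2, update P and Q
    if P is empty, return a separating w; otherwise return "no"

procedure TRAIN
    x ← answer to the call (A_0, 0)      ▷ the single call of 2eSVM
    w ← A_0 x,  lo ← |x|_{A_0},  hi ← κ·lo
    while hi > (1+γ)·lo
        r ← sqrt(lo·hi)
        if TEST(r) returns w', then w ← w', lo ← r; otherwise hi ← r
    return w
```

**Theorem 2.** *There is a universal constant $C$ with the following property. If*
$$C\beta^2\log^2(2n)\,\Delta(n)\le\varepsilon\le1,$$
*then Algorithm 1 is well defined, has ratio $1+\varepsilon$, and makes at most $Cn\log(2\kappa/\varepsilon)$ calls.*

*Proof.* We first show that $W_n$ is empty. Otherwise, repeated splitting gives a martingale $(Z_t,U_t)_{t\le n}$ in $B\times B^\circ$. At every node, the conditional law of its next increment $(z_t,u_t)$ has $F_{4\delta}\ge\gamma/2$.

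At each step draw a second, independent outcome $(\tilde z_t,\tilde u_t)$ from the same conditional law, and do not use it to continue the path. The sequence
$$\tfrac12(z_1+\tilde z_1),\ \tfrac12(z_1-\tilde z_1),\ \tfrac12(z_2+\tilde z_2),\ \tfrac12(z_2-\tilde z_2),\ \dots$$
is a martingale difference sequence: reveal first the unordered pair of outcomes, and then their order. Its sum is $Z_n-Z_0$. With the signs $\sigma_1,-\sigma_1,\sigma_2,-\sigma_2,\dots$ its sum is $\sum_t\sigma_t\tilde z_t$. Arguing in the same way in the dual norm, we get
$$\mathbb E\Big\|\sum_t\sigma_t\tilde z_t\Big\|^2+\mathbb E\Big\|\sum_t\sigma_t\tilde u_t\Big\|_*^2\le8\beta^2.$$
Fix a path of the martingale for which this inequality holds conditionally. Given the path, the pairs $(\tilde z_t,\tilde u_t)$ are independent.

Define $(z,u)$ by choosing $t$ uniformly from $\{1,\dots,n\}$ and then drawing from the law of $(\tilde z_t,\tilde u_t)$. Among $n$ independent copies of $z$, let $N$ be the largest number of times one index $t$ is chosen. Then $\mathbb EN^2\le C\log^22n$. The copies can be divided into $N$ groups with no repeated index. Given the indices, the signed sum of each group has $L_2$ norm at most $\sqrt8\,\beta$, by the contraction principle. The same applies to $u$, so
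$$\ell_n(z)\,\ell_n^*(u)\le C\beta^2\log^22n.$$

Let $G,G'$ be events of probability at least $1-\delta$. By Markov's inequality, for at least half of the indices $t$ both have conditional probability at least $1-4\delta$. Hence
$$\mathbb E[|z|_A^2\mathbf 1_G]+\mathbb E[|u|_{A^{-1}}^2\mathbf 1_{G'}]\ge\gamma/2\quad\text{for every }A,$$
that is, $F_\delta(z,u)\ge\gamma/4$. Thus $\gamma\le C\beta^2\log^2(2n)\Delta(n)$. This contradicts the assumption when its constant is large enough, and so $W_n=\emptyset$.

Next consider TEST. We claim that at the start of the iteration with index $t$, the set $P\times Q$ misses $W_{t+1}$. For $t=n-1$ this has just been proved. If it holds for $t$, then by convexity of $P\times Q$ the second alternative of Lemma 3 is impossible for $\mathcal S=(P\times Q)\cap W_t$. So the required $q$ exists, and by Lemma 2 the updated $P\times Q$ misses $W_t$. After $n$ calls it misses $W_0$, which means that it is empty.

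Finally, TRAIN maintains $r(w)\ge lo$ and $r^*\le(1+\gamma)\,hi$. Initially this follows from (3.1) and the choice of $A_0$. Each iteration halves $\log(hi/lo)$, so there are at most $C\log(2\kappa/\varepsilon)$ iterations. At the end $r^*\le(1+\gamma)^2r(w)\le(1+\varepsilon)r(w)$. ∎

## 5. Scalability

We now insert the estimates of Section 3 into Theorem 2.

**Theorem 3.** *Let $B\subset\mathbb R^d$ be a symmetric convex body with UMD constant $\beta$. Let $0<\varepsilon\le1$ and $L=\log(2d/\varepsilon)$. Then*
$$T_B(1+\varepsilon)\le CL^3\,\frac{\beta^2}{\varepsilon}\,n_B\qquad\text{and}\qquad T_B(1+\varepsilon)\le CL^5\Big(d^{1/3}\Big(\frac{\beta^2}{\varepsilon}\Big)^{2/3}+\frac{\beta^2}{\varepsilon}\Big).$$

*Proof.* For the first bound take $n=\lceil C'L^2\beta^2/\varepsilon\rceil\,n_B$ and use Proposition 1. For the second take $n=\lceil C'L^4(d^{1/3}(\beta^2/\varepsilon)^{2/3}+\beta^2/\varepsilon)\rceil$ and use Theorem 1. Since $\beta\le\sqrt d$ and $n_B\le Cd$, in both cases $\log2n\le CL+\log C'$. The assumption of Theorem 2 therefore holds for a large universal $C'$. ∎

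The next remark lists bodies whose UMD constant is polylogarithmic. Its ingredients are standard.

**Remark 1.** *The following bounds hold for the bodies listed, and for all their sections and projections.*

1. *$\beta\le C\log^22N$ for symmetric polytopes with $N$ facets or $N$ vertices.*
2. *$\beta\le C\log^22d$ for a sum of any number of ellipsoids in $\mathbb R^d$.*
3. *$\beta\le C\log^32N$ for unitarily invariant norms on $N\times N$ matrices, and for norms on $\mathbb R^N$ invariant under permutations and sign changes.*

*Moreover, forming the sum, the intersection or the convex hull of $m$ bodies multiplies the largest of their constants by at most $C\log^22m$.*

*Proof.* The UMD constants defined with moments of order $2$ and of order $p\ge2$ differ by a factor at most $Cp$ [16, Theorem 4.2.3]. The latter constant of an $\ell_p$-sum is the largest of those of its summands. Taking $p\approx\log2m$ and using duality, we see that $\ell_\infty$-sums and $\ell_1$-sums of $m$ spaces cost a factor $C\log^22m$. Sums, intersections and convex hulls are quotients or subspaces of these. This proves the last assertion and item 1.

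In item 2 the dual space embeds in $L_1$, and hence with constant distortion in $\ell_1^N$ for some $N\le Cd\log2d$ [27].

For item 3, the Schatten class $S_p$ has $\beta\le Cp^2$ for $p\ge2$ [16, 26]. The sum of the $j$ largest singular values is
$$\|x\|_{(j)}=\min\{\|a\|_{\rm tr}+j\|b\|_{\rm op}:x=a+b\},$$
so this norm has $\beta\le C\log^22N$. Let $\varphi(j)$ be the given norm of an orthogonal projection of rank $j$. Then $\|x\|$ lies between the maximum and the sum of the numbers $\varphi(j)\|x\|_{(j)}/j$, taken over $j=1,2,4,\dots$ up to $N$. This costs one more logarithm. Norms on $\mathbb R^N$ are obtained by restriction to diagonal matrices. ∎

For norms closer to the Euclidean one the exponent is smaller.

**Remark 2.** *Suppose that the norm has type $p_1$ and its dual has type $p_2$. Let $\Theta$ be the product of the two type constants, and let $\theta=1/p_1+1/p_2-1$. Then*
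$$n_B\le C\,\Theta\log^2(2d)\ d^{\theta/(1+\theta)}.$$

*Proof.* Let $n\le d$ and $m=\lceil d/n\rceil$. Apply the type inequalities to $m$ blocks of $n$ summands. This gives $\ell_{mn}(z)\ell_{mn}^*(u)\le\Theta m^{1+\theta}\ell_n(z)\ell_n^*(u)$. By Theorem 1,
$$\Delta(n)\le\Theta m^{1+\theta}\Delta(mn)\le C\,\Theta\log^2(2d)\,(d/n)^\theta/n .$$
The right side is at most $1$ for the stated value of $n$. If that value exceeds $d$, we use $n_B\le Cd$ instead. ∎

For fixed $2\le p<\infty$, this gives $\tilde O(d^{(p-2)/(3p-2)}/\varepsilon)$ calls for every $d$-dimensional subspace of a quotient of $L_p$ or $S_p$. The exponent agrees with the one known for $\ell_p$ regression [12, 13].

When the margin is assembled from ellipsoids, the dimension disappears from the bound.

**Remark 3.** *Let $B$ be given by a formula of depth $h\ge1$ whose $k$ leaves are centered nondegenerate ellipsoids. Its operations are sums, intersections and convex hulls, with any number of arguments. Then, for every $d$ and $0<\varepsilon\le1$,*
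$$T_B(1+\varepsilon)\le\big(C\log(2k/\varepsilon)\big)^{4h+6}\,\big(k^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1}\big).$$

*Proof.* Let $Y=(\mathbb R^d)^k$ carry the norm $\mathcal N(|v_1|,\dots,|v_k|)$. Here $\mathcal N$ follows the formula, with $\ell_\infty$ at sums and intersections and $\ell_1$ at convex hulls. By induction, $B$ is the image of the unit ball of a subspace $Y_0\subset Y$ under a linear map $\Pi:Y_0\to\mathbb R^d$.

We run Algorithm 1 in $Y$ on the set $\Pi^{-1}K$, whose optimal value is $r^*$. Minimizing a positive definite quadratic over the fibers of $\Pi$ gives such a quadratic on $\mathbb R^d$. So each call on $\Pi^{-1}K$ costs one call on $K$. The output is bounded below on $\Pi^{-1}K$, hence it vanishes on $\ker\Pi$ and defines a vector $w$ with at least the same margin.

The space $Y$ has $\beta\le\kappa\le k$ and, as in Remark 1, $\beta\le(C\log^22k)^h$. It remains to show that in $Y$
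$$\Delta(n)\le C\log(2k)\log^2(2n)\,\sqrt{k+n}\,/\,n^{3/2}.\tag{5.1}$$
For $z=(z^1,\dots,z^k)$ let $\hat z=(\sigma^1|z^1|,\dots,\sigma^k|z^k|)\in\mathbb R^k$, with new independent signs. Define $\hat u$ likewise.

Let $\hat G$ be an event of probability at least $1-\delta/12$. Let $G$ consist of the atoms of $z$ given which $\hat G$ has probability at least $11/12$. Then $\mathbb P(G)\ge1-\delta$. A linear form in the signs has fourth moment at most three times the square of its variance. So, given an atom of $G$, restriction to $\hat G$ keeps at least half of that variance, and
$$\mathbb E[\hat z\hat z^T\mathbf 1_{\hat G}]\succeq\tfrac12\operatorname{diag}\big(\mathbb E[|z^i|^2\mathbf 1_G]\big).$$
Using matrices $A$ which are scalar on each block, we conclude that $F_\delta(z,u)\le2F_{\delta/12}(\hat z,\hat u)$.

Given $z_1,\dots,z_n$, put $s^i=(\sum_t|z_t^i|^2)^{1/2}$. The $i$-th coordinate of $\sum_t\sigma_t\hat z_t$ is $s^i$ times a $1$-subgaussian variable. So the $\mathcal N$-norm of this sum has second moment at most $C\log(2k)\,\mathcal N(s)^2$. By the Khintchine–Kahane inequality and convexity, $\mathcal N(s)\le C\,\mathbb E_\sigma\|\sum_t\sigma_tz_t\|$. Hence $\ell_n(\hat z)\le C\sqrt{\log2k}\;\ell_n(z)$, and the same holds for $u$. Theorem 1 in $(\mathbb R^k,\mathcal N)$ now gives (5.1), and we finish as in Theorem 3. ∎

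## 6. Evaluation

We report no experiments. We evaluate Algorithm 1 by comparing it with every deterministic method, for each body separately. The hard data set is built while the method runs, from large families of possible witnesses.

Fix $n$ and put $m=64n^2/\delta$. A *cloud* of length $n'$ for $z$ is a set
$$\Big\{Z_0+\sum_{i\le n'}\sigma_iz(\omega_i):\ (\sigma_i,\omega_i)_{i\le n'}\in\mathcal A\Big\},$$
given together with the vector $Z_0$ and the event $\mathcal A$. Its *mass* is the product probability of $\mathcal A$. The next lemma pushes a cloud away from a subspace at a small cost in mass.

**Lemma 4.** *Let $\alpha>0$, and suppose that $\mathbb P(\operatorname{dist}(z,V)\ge\alpha)\ge\delta$ for every subspace $V$ of dimension at most $3m$, the distance being Euclidean. Consider a cloud of length $n'\in[n/2,n]$ and mass $\nu\ge2e^{-\delta n/8}$, and a subspace $V_0$ of dimension less than $m$. Then there are a vector $v\perp V_0$ with $|v|\le1$, and a subcloud of length $n'-1$ and mass at least $\nu/(4n)$, on which $\langle v,\cdot\rangle\ge\alpha/4$.*

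*Proof.* Add $Z_0$ to $V_0$, and replace $z$ by its projection onto $V_0^\perp$. Apply Lemma 1 in $V_0^\perp$ with $a=\alpha^2$ and $\lambda=m/\alpha^2$. For $\zeta=S^{-1/2}z$ we get
$$\phi|\zeta|^2=\min(\alpha^2,|\zeta|^2),\qquad\lambda\,\mathbb E[\phi\,\zeta\zeta^T]=I-S^{-1}.$$
Thus $\operatorname{tr}(I-S^{-1})\le m$, and at most $2m$ eigenvalues of $S^{-1}$ are below $1/4$. Call an outcome *long* if $|\zeta|\ge\alpha/2$. The assumption, applied to the span of $V_0$ and the corresponding eigenvectors, shows that long outcomes have probability at least $\delta$. Put $e=\zeta/|\zeta|$ for long outcomes and $e=0$ otherwise. Then $\mathbb E\,ee^T\preceq(4/m)I$.

Go through independent copies $i=1,\dots,n'$. Accept $i$ if it is long and $\sum_j\langle e_i,e_j\rangle^2\le1/(8n)$, where $j$ runs over the indices accepted earlier. Given the past, $i$ is accepted with probability at least $\delta-32n^2/m=\delta/2$. So the accepted set $J$ satisfies
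$$\mathbb E\,2^{-|J|}\le(1-\delta/4)^{n'}\le e^{-\delta n/8}.$$
The Gram matrix of $(e_j)_{j\in J}$ is within $1/2$ of the identity in the Frobenius norm. Hence all its principal submatrices have eigenvalues at least $1/2$.

Consider the event that $|\langle e_i,\sum_j\sigma_j\zeta_j\rangle|<\alpha/4$ for every $i$. Fix all the outcomes $\omega_j$ and the signs outside $J$. We claim that at most one choice of signs on $J$ belongs to the event. Suppose that two choices do, and that they differ on a nonempty set $J'$. Subtracting, we find that all the numbers
$$\sum_{j\in J'}\langle e_i,e_j\rangle\,\sigma_j|\zeta_j|,\qquad i\in J',$$
have modulus less than $\alpha/4$. But the vector they form has length at least $\frac12\cdot\frac\alpha2\sqrt{|J'|}$, a contradiction. The event therefore has probability at most $e^{-\delta n/8}\le\nu/2$.

Consequently, for some index $i$ and some sign, the part of $\mathcal A$ on which $\pm\langle S^{-1/2}e_i,\sum_j\sigma_jz_j\rangle\ge\alpha/4$ has probability at least $\nu/(4n)$. Fix a value of $(\sigma_i,\omega_i)$ for which its conditional probability is at least as large, and take $v=\pm S^{-1/2}e_i$. ∎

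**Theorem 4.** *Let $B\subset\mathbb R^d$ be a symmetric convex body. If a deterministic method with $T\ge1$ calls has ratio $R$, then $\Delta(n)\le CR$ for $n=\lceil CT\log(2dT)\rceil$. In particular*
$$T_B(2)\ge\frac{n_B}{C\log2d}.$$

*Proof.* Let $C_0=\sqrt{384/\delta}$. Suppose that $\ell_n(z)=\ell_n^*(u)=1/2$ and
$$F_\delta(z,u)\ge C_0+64(3R+1).$$
We will answer $T+1$ calls and reach a contradiction.

We maintain a cloud $P\subset B$ for $z$ and a cloud $Q\subset B^\circ$ for $u$. By Markov's inequality we can start with clouds of length $n$ and mass at least $3/4$. The answers $x_s$ and their normals $y_s$ will satisfy
$$\langle y_s,p-x_s\rangle\ge0\ \text{ for }p\in P\cup\{x_1,x_2,\dots\},\qquad\langle U,x_s\rangle\ge3R\ \text{ for }U\in Q.\tag{6.1}$$
Consider a new call $(A,c)$. Applying $A^{1/2}$ to points and $A^{-1/2}$ to functionals, we may assume that $A=I$ during this round.

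*Step 1: the increments avoid small subspaces.* For a subspace $V$ of dimension at most $3m$, let $a_V$ be the least number such that $G=\{\operatorname{dist}(z,V)\le a_V\}$ has probability at least $1-\delta$. Define $a'_{V'}$ and $G'$ for $u$ in the same way.

The kernel $\mathbf 1_GM\mathbf 1_{G'}$ is the sum of a kernel of rank at most $6m$ and a kernel of trace norm at most $a_Va'_{V'}$. So its singular values beyond the first $6m$ add up to at most $a_Va'_{V'}$. Its Hilbert–Schmidt norm is at most $1/n$, because for independent samples
$$n^2\,\mathbb EM^2=\mathbb E\Big\langle\sum_i\sigma_iz_i,\sum_j\sigma_j'u_j\Big\rangle^2\le1 .$$
Hence the first $6m$ singular values add up to at most $\sqrt{6m}/n=C_0$. By (3.2), the numbers $\alpha=\inf_Va_V$ and $\alpha'=\inf_{V'}a'_{V'}$ satisfy $\alpha\alpha'\ge64(3R+1)$. The assumption of Lemma 4 holds for $z$ with $\alpha$, and for $u$ with $\alpha'$.

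*Step 2: cutting the clouds.* Let $V$ be the span of $c$ and all earlier $x_s,y_s$. Every probability measure in $\mathbb R^d$ has a centerpoint, that is, a point such that each closed halfspace containing it has measure at least $1/(d+1)$. We give each cloud the distribution induced by its event.

Apply Lemma 4 to $P$, with $V_0$ spanned by $V$ and a centerpoint of $Q$. Then restrict $Q$ to the halfspace $\langle v,\cdot\rangle\le0$. Repeat this with the roles of the clouds exchanged. We obtain $v,v'\perp V$ of length at most $1$ such that
$$\langle v,Z\rangle\ge\alpha/4,\quad\langle v,U\rangle\le0,\quad\langle v',U\rangle\ge\alpha'/4,\quad\langle v',Z\rangle\le0$$
for all $Z\in\operatorname{conv}P$ and $U\in\operatorname{conv}Q$. Hence for $\lambda,\mu\ge0$,
$$\operatorname{dist}(\lambda Z-\mu U,V)^2\ge\max(\lambda\alpha,\mu\alpha')^2/16\ge4\lambda\mu(3R+1).\tag{6.2}$$

In one round each cloud loses one summand, and its mass drops by a factor of at most $4n(d+1)$. If the constant in the definition of $n$ is large enough, then
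$$T+1\le n/2\qquad\text{and}\qquad\tfrac34\,(4n(d+1))^{-T-1}\ge2e^{-\delta n/8}.$$
So Lemma 4 is available in all $T+1$ rounds.

*Step 3: the answer.* Let $\mathcal H$ be the polyhedron defined by the inequalities $\langle y_s,x-x_s\rangle\ge0$ and $\langle U,x\rangle\ge3R$, $U\in Q$. Let $\mathcal C$ be the convex hull of $P$ and the earlier answers. To preserve (6.1) we need $x\in\mathcal H$ with $\langle x-c,p-x\rangle\ge0$ for all $p\in\mathcal C$.

This expression is strongly concave in $x$ and affine in $p$. By the minimax theorem it suffices to find such an $x$ for each $p\in\mathcal C$ separately. That is, we must show that $\mathcal H$ meets the Euclidean ball with diameter $[c,p]$.

If it does not, then by separation and the Farkas lemma some nonnegative combination $\langle g,x\rangle\ge\vartheta$ of the defining inequalities fails on the whole ball. Write
$$p=\sum_s\lambda_sx_s+\lambda Z,\qquad g=\sum_s\mu_sy_s+\mu U,$$
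where the first combination is convex, $Z\in\operatorname{conv}P$ and $U\in\operatorname{conv}Q$. From (6.1) and $\langle U,Z\rangle\ge-1$ we get
$$\vartheta-\langle g,p\rangle\le\lambda\mu(3R+1).$$
On the other hand, the maximum of $\langle g,\cdot\rangle$ on the ball exceeds $\langle g,p\rangle$ by
$$\tfrac12\big(|g||p-c|-\langle g,p-c\rangle\big)=\tfrac14\inf_{t>0}|t(p-c)-g/t|^2\ge\lambda\mu(3R+1),$$
where we used (6.2). So the inequality holds somewhere on the ball. This contradiction shows that the required answer exists.

*Step 4: the data.* After $T$ calls the method returns $w$, which we scale so that $\|w\|_*=1$. We answer one more call of our own, with $A=tI$ and $c=-w/t$. Its answer $x$ has the normal $w+tx$. For $Z\in P\subset B$, (6.1) gives
$$\langle w,x\rangle\le\langle w,Z\rangle+t\langle x,Z-x\rangle\le1+t|Z|^2/4\le2,$$
provided that $t$ is small enough in terms of $B$.

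Let $X_+$ consist of all the answers, and let $X_-=\{0\}$. By (6.1) and (3.1), every answer is correct for these data, and $r^*\ge3R$. But $r(w)\le2$, which contradicts the ratio $R$. This proves $\Delta(n)\le CR$.

For $R=2$, Proposition 1 now gives $n_B\le CT\log(2dT)$. Together with $n_B\le Cd$, this implies the last assertion. ∎

By Example 1, the cube needs at least $d^{1/3}/(C\log^{4/3}2d)$ calls to reach ratio $2$. So the exponent $1/3$ in Theorem 3 is optimal for deterministic methods.

## 7. Conclusions

We have extended the Black Box approach of [1] from two ellipsoids and one call to arbitrary symmetric margins and many calls. For each margin with a polylogarithmic UMD constant, the index $n_B$ determines the number of deterministic calls at ratio $2$, up to logarithmic factors. This index is $\tilde O(d^{1/3})$ for every body. The cube-root bounds found earlier for particular norms thus reflect an inequality which holds in every finite-dimensional normed space.

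The work leaves several questions.

1. Algorithm 1 uses the sets $W_t$, for which we have no efficient description. For which explicitly given bodies can the same number of calls be reached in polynomial time?
2. We do not claim that the dependence on $\beta$ and $\varepsilon$ is optimal. What is the exact joint dependence on $d$, $\beta$ and $\varepsilon$?
3. Theorem 4 concerns deterministic methods. Does $n_B$ also bound randomized methods from below?
4. Our calls translate one class, while 2eSVM uses only a linear map. Can the translations be avoided?
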